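\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathbb K}
\newcommand{\Conf}{\mathcal C}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\chr}{\operatorname{char}}
\newcommand{\M}{\mathsf M}
\newcommand{\B}{\mathsf B}
\newcommand{\D}{\mathsf D}
\newcommand{\Sy}{\mathsf S}
\newcommand{\E}{\mathsf E}
\newcommand{\I}{\mathsf I}

\title{All-Input Straight-Line Equivalence of Derivative B\'ezout Inversion
with Interpolation in Every Characteristic, and with Multipoint Evaluation
in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

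\begin{document}
\maketitle

\begin{abstract}
Given distinct nodes $a_1,\ldots,a_m$ in a field, put $Z=\prod_i(X-a_i)$ and
let $(s,t)$ be the least-degree solution of $sZ+tZ'=1$.  Zeng proved that, in
characteristic zero, generic straight-line programs for this pair, for
multipoint evaluation and for interpolation have the same optimal size, up to
a constant factor and the cost $O(\M(m))$ of polynomial multiplication.  We
prove the equivalence for programs that must run on all tuples of distinct
nodes, and more generally on any prescribed set of such tuples.  Programs are
required to compute their outputs as rational functions.  The equivalence with
interpolation holds in every characteristic.  The equivalence with evaluation
holds in characteristic $0$ or $p>m$, and generically for $p\ge\log_2m$.  The
main tool is a division-free formula for $Z$ in terms of the pair and its
derivative with respect to one node.

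Over infinite fields we also show that each of these problems is at least as
hard as polynomial multiplication, so the reductions transfer an $O(m\log m)$
bound with no hypothesis on $\M$.  Over ordered fields, all of them reduce on
all inputs to computing just the leading coefficient of $t$ for $3m$ nodes.
The nonscalar lower bound $\Omega(m\log m)$ holds for $t$ in every
characteristic, and for its leading coefficient in every characteristic but
two.  We give no $O(m\log m)$ algorithm, and in fixed positive characteristic
we reduce evaluation to the pair but not conversely.
\end{abstract}

\section{Introduction}

Let $\K$ be a field, let $a_1,\ldots,a_m$ be distinct nodes with $m\ge2$, and
put $Z=\prod_i(X-a_i)$.  Since $Z$ and $Z'$ are coprime, exactly one pair of
polynomials, the \emph{canonical pair}, satisfies
\begin{equation}\label{eq:bezout}
  sZ+tZ'=1,\qquad \deg t\le m-1,\quad \deg s\le m-2.
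\end{equation}
The subproduct trees of Borodin and Moenck~\cite{BM74} compute it from the
nodes in $O(\M(m)\log m)$ operations, where $\M$ is the cost of polynomial
multiplication.  One would like to know whether $O(m\log m)$ operations
suffice.  Recent preprints bring $\M(m)$ below $m\log m$ over
$\mathbb C$~\cite{OpenAI26,YL26}, but the tree bound would reach this target
only with multiplication in linear time.

The closest earlier work compares the problem with two classical ones.
Bostan and Schost~\cite{BS04} showed that multipoint evaluation and
interpolation are equivalent in characteristic zero, up to a constant number of
polynomial products.  Zeng~\cite[Theorem~4.1]{Zeng26} added the canonical pair
to this equivalence for \emph{generic} programs, which may fail on a
hypersurface.  That proof recovers $Z$ from $(s,t)$ by solving a differential
equation.  It needs characteristic zero, and it needs the coefficient
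$\tau=[X^{m-1}]t$ to be nonzero.  Zeng gives examples in which the recovery
fails without these hypotheses, and leaves both the all-input case and
positive characteristic open.

A program for the pair supplies more than the pair: at constant-factor cost it
supplies the derivative of the pair with respect to a node.  We show that this
extra information determines $Z$ at every input and in every characteristic.
This leads to four results.
\begin{enumerate}[leftmargin=2.1em]
\item \emph{All inputs and all characteristics.}  Fix any set of tuples of
  distinct nodes on which programs are required to run.  Over every field,
  computing the pair, computing $t$ alone, computing $Z$, and interpolation
  have the same straight-line complexity up to a constant factor and
  $O(\M(m))$.  Evaluation reduces to each of them, and is equivalent to them
  in characteristic $0$ or $p>m$ (Theorem~\ref{thm:main}).  For generic
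  programs, $p\ge\log_2m$ suffices (Theorem~\ref{thm:charp}).
\item \emph{No hypothesis on multiplication.}  Over an infinite field, a
  program of size $R$ for any of these five problems yields a program of size
  $O(R)$ for multiplying polynomials of degree less than $m$
  (Theorem~\ref{thm:mult}).  This removes the assumption
  $\M(m)=O(m\log m)$ from~\cite[Corollary~4.2]{Zeng26}.
\item \emph{One coefficient.}  Over an infinite field of characteristic other
  than two, an all-input program of size $R$ for the single number $\tau$ on
  $3m$ nodes solves all five problems on $m$ nodes in $O(R+\M(m))$ operations.
  The reduction uses one random field element, and none if the field is
  ordered (Theorem~\ref{thm:one}).
\item \emph{Lower bounds.}  Computing $t$ takes $\Omega(m\log m)$ nonscalar
  operations in every characteristic, and so does computing $\tau$ outside
  characteristic two.  Over infinite fields this remains true for branching
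  algorithms (Proposition~\ref{prop:lower}).
\end{enumerate}

Several ingredients are borrowed.  The passages between interpolation, power
sums and transposed evaluation are those of~\cite{BS04}.  Differentiating a
program for $Z$ to obtain Lagrange combinations is a step of Zeng's proof.
The use of gradients to turn one output into many is due to Baur and
Strassen~\cite{BaSt83}, and the treatment of power sums in characteristic $p$
follows Sch\"onhage~\cite{Sch93} and Pan~\cite{Pan00}.  What we add are the
identities of Section~\ref{sec:recover}, the reductions built on them, and
Theorem~\ref{thm:mult}.

Our equivalences concern branch-free programs that compute the correct
rational functions.  They do not decide whether an $O(m\log m)$ algorithm
exists.  For $p<\log_2m$ we prove only one direction of the comparison with
evaluation.

\section{Models and classical tools}\label{sec:model}

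\subsection{Programs and their domains}

A \emph{program} over $\K$ is a straight-line sequence of operations
$+,-,\times,/$ applied to inputs and to constants from $\K$.  Its size is the
number of operations.  Its \emph{nonscalar} size omits additions, subtractions
and multiplications by constants.  The inputs are the nodes
$a=(a_1,\ldots,a_m)$ and possibly some \emph{data}, such as the coefficients
of a polynomial to be evaluated.  We run programs on indeterminates.  Each
divisor must be computed without using the data and must be nonzero in
$\K(a)$, and the outputs must be the prescribed rational functions.

Let $\Conf_m$ be the set of tuples with distinct coordinates in
$\overline\K^{\,m}$, and put $\Conf_m(\K)=\Conf_m\cap\K^m$.  The \emph{domain}
of a program is the set of $\alpha\in\Conf_m$ at which it runs without dividing
by zero.  At such a point it returns the correct values for all data.  The
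domain is a nonempty Zariski-open set, so it meets $\K^m$ when $\K$ is
infinite.

For $U\subseteq\Conf_m$, a program is \emph{valid on $U$} if its domain
contains $U$.  The choice $U=\emptyset$ gives the generic model.  The choices
$U=\Conf_m(\K)$ and $U=\Conf_m$ give all-input models.  If $\K$ is infinite,
a program that returns correct values throughout $\Conf_m(\K)$ automatically
computes the correct rational functions.  If $\K$ is finite, this is an
additional requirement.

A \emph{multiplication bound} for $\K$ is a function $\M$ such that $\M(n)/n$
is nondecreasing and at least $1$, and polynomials of degree less than $n$ can
be multiplied by a division-free program of size at most $\M(n)$.  The
following tasks cost $O(\M(m))$ at length $O(m)$ and involve no division except
by constants~\cite{BK78,GG13}: products, division with remainder by a monic
polynomial, inversion of a power series with constant term $1$, and the square
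root of such a series when $\chr\K\ne2$.  The same is true of the exponential
modulo $x^{m+1}$ when $m!\ne0$ in $\K$.  Except in
Corollary~\ref{cor:target}, the implied constants in our statements are
absolute.  In particular they do not depend on $\K$, $U$ or $\M$.

\subsection{Differentiating a program}

We recall three standard transformations, because we need to know that they
do not shrink domains.

\begin{lemma}\label{lem:diff}
Consider a program of size $R$ and nonscalar size $L$.  Each of the following
can be computed without introducing a new divisor.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.1em]
\item The outputs and their derivatives in one direction, whose entries are
  constants or new data, in size $4R$ and nonscalar size $3L$.
\item All partial derivatives of one output, in size $O(R)$ and nonscalar size
  $O(L)$ \textup{\cite{BaSt83}}.
\item The map $c\mapsto\Phi^{\mathsf T}c$, in size $O(R+m)$, if the program
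  computes $v\mapsto\Phi v$ for an $m\times m$ matrix $\Phi$ over $\K(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), accompany $z=xy$ by $\dot z=\dot xy+x\dot y$, and $z=x/y$ by
$\dot z=(\dot x-z\dot y)/y$.  Linear instructions are repeated on the
derivatives.  For (b), traverse the program backwards and accumulate the
derivative $\bar z$ of the output with respect to each intermediate result
$z$.  An instruction $z=xy$ contributes $\bar zy$ to $\bar x$ and $\bar zx$ to
$\bar y$.  An instruction $z=x/y$ contributes $\bar z/y$ and $-(\bar z/y)z$.
In both transformations the only divisors are the old ones.  For (c), apply
(b) to $c^{\mathsf T}\Phi v$, keep the derivatives with respect to $v$, and set
$v=0$.
\end{proof}

In~\cite{Zeng26}, programs for evaluation and interpolation must be linear in
their data.  Applying (a) to the data at the point $0$ puts any of our programs
for these problems in that form, so the two conventions agree up to a constant
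factor.

\subsection{Lagrange form of the pair}

Write
\[
  w_i=\frac1{Z'(a_i)},\qquad
  \Lambda(c)=\sum_{i=1}^m c_i\,\frac{Z}{X-a_i},\qquad
  V=(a_i^{\,k})_{1\le i\le m,\ 0\le k<m}.
\]
Evaluation is multiplication by $V$, and the interpolant of the values $v_i$ is
$\Lambda(w_1v_1,\ldots,w_mv_m)$.  Substituting $a_i$ in~\eqref{eq:bezout} shows
that $t(a_i)=w_i$.  Hence, as in~\cite[Lemma~2.1]{Zeng26},
\begin{equation}\label{eq:lagrange}
  t=\Lambda(w_1^2,\ldots,w_m^2),\qquad s=\frac{1-tZ'}{Z},\qquad
  \tau=\sum_{i=1}^m w_i^2.
\end{equation}
We call $\tau$ the leading coefficient of $t$ even where it vanishes.  Put
$\rev_d(f)=x^df(1/x)$ and $A=\rev_m(Z)=\prod_i(1-a_ix)$.  Expanding geometric
series gives
\begin{equation}\label{eq:series}
  \rev_{m-1}\Lambda(c)=\sum_i c_i\frac{A}{1-a_ix}
  =A\sum_{k\ge0}\Bigl(\sum_i c_ia_i^{\,k}\Bigr)x^k.
\end{equation}
The first $m$ coefficients of the last sum form the vector $V^{\mathsf T}c$.

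\section{Recovering the root polynomial from a tangent}\label{sec:recover}

A prime denotes $\partial/\partial X$.  We write
$\partial_i=\partial/\partial a_i$, and a dot stands for $\partial_1$ applied
to each coefficient.  Set
\[
  u=X-a_1,\qquad \delta=Z'(a_1)=\prod_{j\ge2}(a_1-a_j).
\]

\begin{theorem}[Tangent reconstruction]\label{thm:tangent}
Over every field and for every $m\ge2$, the following identities hold in
$\K(a)[X]$:
\begin{align}
  Z&=\delta^2\bigl(ut+u^2(\dot t-t'-s)+u^3(\dot s+\dot t')\bigr),
     \label{eq:pairformula}\\
  (1-\delta^2\dot\tau\,u)\,Z&=\delta^2\,(ut-u^2\dot t).
     \label{eq:tformula}
\end{align}
\end{theorem}

\begin{proof}
The factorization of $Z$ gives $u\dot Z=-Z$.  Differentiating this in $X$ and
multiplying by $u$ gives $u^2\dot Z'=Z-uZ'$.  Now apply $\partial_1$
to~\eqref{eq:bezout}, multiply by $u^2$, and substitute these two relations.
We obtain
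\[
  GZ=FZ',\qquad\text{where}\quad F=ut-u^2\dot t,\quad G=t-us+u^2\dot s.
\]
Since $Z$ and $Z'$ are coprime, there is a polynomial $\ell$ with
\[
  F=\ell Z,\qquad G=\ell Z'.
\]
As $\deg F\le m+1$, we have $\deg\ell\le1$.  The coefficient of $X^{m+1}$ in
$F$ is $-\dot\tau$, so $\ell'=-\dot\tau$.  Also $G(a_1)=t(a_1)=\delta^{-1}$, so
$\ell(a_1)=\delta^{-2}$.  Thus $\ell=\delta^{-2}-\dot\tau u$, which
is~\eqref{eq:tformula}.

Next, $F'-G=\ell'Z$, and therefore
\[
  F-u(F'-G)=(\ell-u\ell')Z=\delta^{-2}Z.
\]
The definitions give $F'-G=u(t'+s-2\dot t)-u^2(\dot s+\dot t')$.  Substituting
this on the left yields~\eqref{eq:pairformula}.
\end{proof}

\begin{corollary}\label{cor:recover}
Let $\K$ be any field and let $U\subseteq\Conf_m$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.1em]
\item A program of size $R$ for $(s,t)$, valid on $U$, yields a program of size
  $4R+O(m)$ for $Z$, valid on $U$.
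\item A program of size $R$ for $t$, valid on $U$, yields a program of size
  $4R+O(\M(m))$ for $Z$, valid on $U$.
\item A generic program for $t$ of size $R$ and nonscalar size $L$ yields a
  generic program for $Z$ of size $4R+O(m)$ and nonscalar size $3L+O(m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:diff}(a) provides the dotted quantities.  Computing $\delta$,
multiplying by $u$ and differentiating in $X$ each take $O(m)$ operations and
no division.  So (a) follows from~\eqref{eq:pairformula}.

For (b) and (c), put $\eta=\delta^2\dot\tau u$.  By~\eqref{eq:tformula}, both
$\eta$ and $H=(1-\eta)Z$ are available after $O(m)$ further operations.  The
polynomial $1-\eta$ is nonzero and has degree at most one, so synthetic
division over $\K(a)$ proves (c).

That division may fail at points of $U$, so for (b) we avoid it.  Choose
$n=2^k$ with $m<n\le2m$.  Then
\[
  H\prod_{i=0}^{k-1}\bigl(1+\eta^{2^i}\bigr)=(1-\eta^n)Z\equiv Z\pmod{u^n}.
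\]
Since $\deg Z<n$, the remainder of the left side modulo the monic polynomial
$u^n$ is $Z$.  The powers $\eta^{2^i}$ and $u^{2^i}$ and the partial products
have geometrically increasing degrees.  The total cost is therefore
$O(\M(m))$, and no division occurs.
\end{proof}

The next identity recovers all the squared weights from $\tau$ alone.

\begin{lemma}\label{lem:weights}
Over every field, for $2\le j\le m$,
\begin{equation}\label{eq:weights}
  2(w_j^2+w_1^2)=(a_j-a_1)^2\,\partial_1\partial_j\tau
     -2(a_j-a_1)(\partial_j\tau-\partial_1\tau).
\end{equation}
If $\chr\K\ne2$, a program for $\tau$ of size $R$ and nonscalar size $L$
therefore yields a program for $w_1^2,\ldots,w_m^2$ of size $O(R+m)$ and
nonscalar size $O(L+m)$, with the same domain.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $\partial_i(w_j^2)=2w_j^2/(a_j-a_i)$.  Put
$\sigma=\sum_ja_jw_j^2$.  Then
\[
  \partial_i\sigma-a_i\partial_i\tau
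  =w_i^2+\sum_{j\ne i}(a_j-a_i)\,\partial_i(w_j^2)=2\tau-w_i^2.
\]
Apply $\partial_1$ to the case $i=j$, and $\partial_j$ to the case $i=1$.  This
gives two expressions for $\partial_1\partial_j\sigma$, so
\[
  a_j\partial_1\partial_j\tau+2\partial_1\tau-\frac{2w_j^2}{a_j-a_1}
  =a_1\partial_1\partial_j\tau+2\partial_j\tau+\frac{2w_1^2}{a_j-a_1}.
\]
Multiplying by $a_j-a_1$ and rearranging gives~\eqref{eq:weights}.
Part (b) of Lemma~\ref{lem:diff}, followed by part (a), computes all
$\partial_j\tau$ and $\partial_1\partial_j\tau$.  Finally,
$w_1^2=\delta^{-2}$ costs $O(m)$, and $\delta$ has no zero on $\Conf_m$.
\end{proof}

\section{Equivalence with interpolation and evaluation}\label{sec:equiv}

For $U\subseteq\Conf_m$, consider the least size of a program valid on $U$ for
each of the following \emph{five problems}.  In all of them the nodes are
inputs, and polynomials are represented by their coefficients.
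\begin{center}
\begin{tabular}{@{}ll@{}}
$\B_U(m)$ & the canonical pair $(s,t)$;\\
$\D_U(m)$ & the polynomial $t$, that is, the inverse of $Z'$ modulo $Z$;\\
$\Sy_U(m)$ & the polynomial $Z$, that is, the elementary symmetric functions;\\
$\I_U(m)$ & interpolation, $v\mapsto V^{-1}v$;\\
$\E_U(m)$ & multipoint evaluation, $v\mapsto Vv$.
\end{tabular}
\end{center}

\begin{theorem}[Equivalence on every domain]\label{thm:main}
Let $\K$ be any field, $\M$ a multiplication bound for $\K$, $m\ge2$, and $U$
any subset of $\Conf_m$.  With all functions evaluated at $m$,
\begin{equation}\label{eq:main}
  \B_U+\M=\Theta(\D_U+\M)=\Theta(\Sy_U+\M)=\Theta(\I_U+\M),
  \qquad \E_U=O(\B_U+\M).
\end{equation}
If the characteristic is zero or greater than $m$, then also
\begin{equation}\label{eq:mainE}
  \B_U+\M=\Theta(\E_U+\M).
\end{equation}
\end{theorem}

The case $U=\emptyset$ in characteristic zero contains Zeng's theorem.  The
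case $U=\Conf_m$ covers every input, including those with $\tau=0$.

\begin{proof}
Each reduction below turns a program of size $R$ into one of size
$O(R+\M(m))$.  Its divisors are those of the given program, nonzero constants,
and the values $Z'(a_i)$.  The last have no zero on $\Conf_m$, so validity on
$U$ is preserved.

\emph{From $Z$ to the other four problems.}
We have $\Lambda(c)=-\sum_ic_i\partial_iZ$, so Lemma~\ref{lem:diff}(a) gives a
program for $\Lambda$.  Since $A(0)=1$, one series inversion and one product
in~\eqref{eq:series} give $V^{\mathsf T}c$.  Lemma~\ref{lem:diff}(c) then gives
evaluation.  Evaluating $Z'$ and inverting its values produces the weights
$w_i$.  One more call to $\Lambda$ performs interpolation, or computes $t$
by~\eqref{eq:lagrange}.  A product and a division by the monic polynomial $Z$
then give $s$.

\emph{From the pair, from $t$, or from interpolation to $Z$.}
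The first two cases are Corollary~\ref{cor:recover}(a) and (b).  For the third,
the interpolant of $(\delta,0,\ldots,0)$ is $Z/u$, and we multiply it by $u$.
Thus
\begin{equation}\label{eq:ItoS}
  \Sy_U(m)\le\I_U(m)+O(m).
\end{equation}
This proves~\eqref{eq:main}.

\emph{From evaluation to $Z$, when $m!\ne0$ in $\K$.}
Transpose the evaluation program and apply it to $c=(a_1,\ldots,a_m)$.  The
outputs are the power sums $\pi_k=\sum_ia_i^k$ for $1\le k\le m$.  Newton's
identities give
\[
  A\equiv\exp\Bigl(-\sum_{k=1}^m\frac{\pi_k}{k}x^k\Bigr)\pmod{x^{m+1}},
\]
which costs $O(\M(m))$.  This proves~\eqref{eq:mainE}.
\end{proof}

Theorem~\ref{thm:main} by itself says nothing about complexities below $\M(m)$.
We now show that a fast program for any of the five problems contains an
equally fast multiplication algorithm.

\begin{theorem}[Multiplication is no harder]\label{thm:mult}
Let $\K$ be infinite, of any characteristic.  If one of the five problems has a
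generic program of size $R$ for $m$ nodes, then two polynomials of degree less
than $m$ can be multiplied by a division-free program over $\K$ of size $O(R)$.
\end{theorem}

\begin{proof}
In each problem some output depends on at least $m$ inputs, so $R\ge m-1$.
For $t$ this holds because its coefficients are symmetric in the nodes, and
they are not all constant since $t(a_1)=\delta^{-1}$.  We may thus absorb
terms $O(m)$ and assume $m\ge8$.  Put $n=\lfloor m/2\rfloor$ and
$k=\lfloor m/8\rfloor$, so that $4k\le n$ and $m\le16k$.  By
Corollary~\ref{cor:recover}(c) and~\eqref{eq:ItoS}, whose overhead is $O(m)$,
we may assume that the program performs evaluation or computes $Z$.

Choose a point $\xi\in\K^m$ in its domain.  Substituting $a=\xi$ turns every
divisor into a nonzero constant, so the specialized program and its
specialized derivatives may be taken division-free.  Let $W=(\xi_i^{\,j})$ be
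the $n\times n$ Vandermonde matrix of $\xi_1,\ldots,\xi_n$.

\emph{Step 1: $W$ and $W^{\mathsf T}$ can be applied in size $O(R)$.}
By transposition it suffices to treat one of them.  For an evaluation program,
$W$ is a submatrix of $V(\xi)$.  For a program computing $Z$, write $A=A_1A_2$,
where $A_1$ contains the factors with $i\le n$ and $A_2$ the others.  Two
applications of Lemma~\ref{lem:diff}(a) compute
\[
  \Bigl(\sum_{i\le n}c_i\partial_i\Bigr)\Bigl(\sum_{i>n}c_i\partial_i\Bigr)A
  =x^2N_1N_2,\qquad
  N_1=\sum_{i\le n}\frac{c_iA_1}{1-a_ix},\quad
  N_2=\sum_{i>n}\frac{c_iA_2}{1-a_ix}.
\]
Now set $a=\xi$.  The polynomials $A_2/(1-\xi_ix)$ with $i>n$ are the reversals
of a rescaled Lagrange basis, so they span all polynomials of degree less than
$m-n$.  As $m-n\ge n$, we can fix constants $c_{n+1},\ldots,c_m\in\K$ for which
$N_2\equiv1/A_1\pmod{x^n}$.  By~\eqref{eq:series} for the first $n$ nodes, the
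first $n$ coefficients of $N_1N_2$ are then the entries of
$W^{\mathsf T}(c_1,\ldots,c_n)^{\mathsf T}$.

\emph{Step 2: any constant Toeplitz matrix of order $2k$ can be applied in size
$O(R)$.}
We use the classical Vandermonde factorization of Hankel matrices.  Given
constants $h_0,\ldots,h_{n-1}$, let $\gamma\in\K^n$ solve
$W^{\mathsf T}\gamma=h$.  With indices starting at $0$, the $(j,l)$ entry of
$W^{\mathsf T}\operatorname{diag}(\gamma)W$ is $h_{j+l}$ whenever $j+l<n$.
Since $4k\le n$, the leading block of order $2k$ is an arbitrary Hankel matrix.
Reversing the input gives an arbitrary Toeplitz matrix.

\emph{Step 3: multiplication.}
Apply~\eqref{eq:series} to the constant nodes $\xi_1,\ldots,\xi_{2k}$, modulo
$x^{2k}$.  It expresses their map $\Lambda$ as a submatrix of $W^{\mathsf T}$,
followed by a constant triangular Toeplitz matrix and a reversal.  The weights
of these nodes are constants.  Hence interpolation at these nodes costs $O(R)$,
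and so does evaluation, by Step~1.  Two evaluations, $2k$ pointwise products
and one interpolation multiply two polynomials of degree less than $k$.
Splitting each factor into at most $16$ blocks handles degree less than $m$.
\end{proof}

\begin{corollary}\label{cor:target}
Let $\K$ be infinite, let $U_m\subseteq\Conf_m$ be arbitrary sets, and let $f$
be a positive function with $f(m)/m$ nondecreasing.  If one of $\B_{U_m}(m)$,
$\D_{U_m}(m)$, $\Sy_{U_m}(m)$, $\I_{U_m}(m)$ is $O(f(m))$, then all four are,
and so is $\E_{U_m}(m)$.  In characteristic zero, the bound
$\E_{U_m}(m)=O(f(m))$ conversely implies the other four.
\end{corollary}

\begin{proof}
Suppose any of the five quantities is $O(f(m))$.  By Theorem~\ref{thm:mult}, a
sufficiently large constant multiple of $f$ is a multiplication bound for
$\K$.  Use it as $\M$ in Theorem~\ref{thm:main}.
\end{proof}

For example, over $\mathbb Q$ the pair has all-input programs of size
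$O(m\log m)$ exactly when multipoint evaluation does.  No assumption about
multiplication over $\mathbb Q$ is needed.

For all-input programs we can also reduce the output from $2m-1$ coefficients
to one.

\begin{theorem}[One coefficient suffices]\label{thm:one}
Let $\K$ be infinite with $\chr\K\ne2$.  Suppose that a program of size $R$,
valid on $\Conf_{3m}(\K)$, computes $\tau$ for $3m$ nodes.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.1em]
\item Each of the five problems for $m$ nodes has a program of size
  $O(R+\M(m))$ with one auxiliary input $\lambda$, on which divisors may
  depend.  For each $\alpha\in\Conf_m(\K)$ it runs for all but at most $2m^2$
  values $\lambda\in\K^\times$, and it is correct whenever it runs.
\item If $\K$ is ordered, each of the five problems has a program of size
  $O(R+\M(m))$ that is valid on $\Conf_m(\K)$ and has no auxiliary input.
\end{enumerate}
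\end{theorem}

\begin{proof}
Fix $q\in\K^\times$ whose multiplicative order exceeds $2m$ or is infinite.
Append to $a_1,\ldots,a_m$ the nodes $b_j=\lambda q^j$ for $0\le j<2m$.  For a
given $\alpha\in\Conf_m(\K)$ and $\lambda\in\K^\times$, the $3m$ nodes are
distinct unless $\lambda$ is one of the at most $2m^2$ values $\alpha_iq^{-j}$.

Lemma~\ref{lem:weights} gives the squared weights of the enlarged node set in
size $O(R+m)$.  Let $Z$ still denote the polynomial of the first $m$ nodes.
The weight at $b_j$ is the inverse of
\[
  Z(b_j)\,\lambda^{2m-1}\prod_{l\ne j}(q^j-q^l),
\]
where the product is a nonzero constant.  So $O(m)$ more operations give all
the values $Z(b_j)^2$.

The polynomial $Z(\lambda X)^2-\lambda^{2m}X^{2m}$ has degree less than $2m$,
and we now know its values at $1,q,\ldots,q^{2m-1}$.  Interpolation on a
constant geometric progression of $2m$ distinct nonzero terms costs
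$O(\M(m))$~\cite{BS05}.  Rescaling the coefficients gives $Z^2$, hence $A^2$.
The square root with constant term $1$ gives $A$, hence $Z$.

This program runs whenever $\lambda\ne0$ and the $3m$ nodes are distinct
elements of $\K$.  These inputs are Zariski dense, so it computes $Z$
identically in $(a,\lambda)$.  Apply to it the first reduction in the proof of
Theorem~\ref{thm:main}, holding $\lambda$ fixed when differentiating.  The only
new nonconstant divisors are the $Z'(a_i)$, which proves (a).

For (b), take $q=2$ and substitute $\lambda=1+\sum_ia_i^2$ in the resulting
programs.  At every point of $\K^m$ we have $\lambda>0$ and
$b_j\ge\lambda>a_i$ for all $i,j$, so no collision occurs.
\end{proof}

\section{Lower bounds in nonscalar complexity}\label{sec:lower}

Strassen~\cite{Str73} proved that, over any infinite field, a generic program
for the elementary symmetric functions $e_1,\ldots,e_m$ has nonscalar size at
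least $m\log_2(m/\mathrm e)$.  Zeng~\cite[Proposition~5.1]{Zeng26} carried this
bound over to the whole pair in characteristic zero.  The identities of
Section~\ref{sec:recover} give the same order for fewer outputs and more
fields.

\begin{proposition}\label{prop:lower}
Let $\K$ be any field.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.1em]
\item Every generic program for $t$ has nonscalar size at least
  $\frac13m\log_2m-O(m)$.
\item If $\chr\K\ne2$, every generic program for $\tau$ has nonscalar size
  $\Omega(m\log m)$.
\end{enumerate}
If $\K$ is infinite, the same bounds hold for the worst-case nonscalar cost of
a finite computation tree that is correct on $\Conf_m(\K)$.
\end{proposition}

\begin{proof}
A program over $\K$ is also a program over $\overline\K$, so for (a) and (b) we
may assume that $\K$ is algebraically closed.  Then (a) follows from
Corollary~\ref{cor:recover}(c) and Strassen's bound.

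For (b), let the program have nonscalar size $L$ and put
$n=\lfloor m/3\rfloor$.  Lemma~\ref{lem:weights} gives all the squared weights
in nonscalar size $O(L+m)$.  Choose a point of the domain, and replace the last
$m-n\ge2n$ nodes by its coordinates $b_j$.  Let $Y=\prod_{i\le n}(X-a_i)$.  The
squared weight at $b_j$ is a nonzero constant times $Y(b_j)^{-2}$, so $2n$
divisions give $2n$ values of $Y^2-X^{2n}$.  Interpolation at constant nodes is
free in this measure, and we obtain $Y^2$.

Evaluation and interpolation at constants also multiply polynomials of degree
less than $k$ with $2k-1$ nonscalar operations.  Newton's iteration for the
square root of $\rev_{2n}(Y^2)$ therefore has nonscalar size $O(n)$.  We have
computed $Y$ in nonscalar size $O(L+m)$, and Strassen's bound for $n$ nodes
gives (b).

Finally, a finite tree partitions $\Conf_m(\K)$ according to the leaf reached.
If $\K$ is infinite, one of these finitely many parts is Zariski dense.  Along
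the corresponding path no divisor vanishes identically, and the outputs agree
with the required rational functions on a dense set.  The arithmetic
instructions of this path thus form a generic program.
\end{proof}

Over infinite fields both bounds have the right order, since the tree
algorithm uses $O(m\log m)$ nonscalar operations~\cite{BM74}.

\section{Small characteristic and finite fields}\label{sec:positive}

Zeng observed that in characteristic $p$ the pair of $X^p+cX+d$, with $c\ne0$,
does not depend on $d$~\cite[Proposition~6.1]{Zeng26}.  In characteristic two
this loss of information occurs at every input.

\begin{proposition}\label{prop:two}
Let $\chr\K=2$, and let $Z$ be monic of degree $m\ge2$ with distinct roots and
canonical pair $(s,t)$.  The polynomials $Z+\lambda t$, for
$\lambda\in\overline\K$, are pairwise different, monic and squarefree, and all
have canonical pair $(s,t)$.  Moreover $\tau=0$.
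\end{proposition}

\begin{proof}
Here $Z''=0$, so differentiating~\eqref{eq:bezout} in $X$ gives
$s'Z+(s+t')Z'=0$.  Thus $Z$ divides $s+t'$, which has smaller degree and must
vanish.  Consequently
\[
  s(Z+\lambda t)+t(Z+\lambda t)'=1+\lambda t(s+t')=1.
\]
The first assertion follows because $t\ne0$ and $\deg t<m$.  Next,
$\sum_iw_i$ is the coefficient of $X^{m-1}$ in $\Lambda(w)=1$, so it is zero.
Hence $\tau=(\sum_iw_i)^2=0$.
\end{proof}

So in characteristic two no formula recovers $Z$ from $(s,t)$ alone, even
generically, whereas Theorem~\ref{thm:tangent} still applies.  The proposition
also explains why characteristic two is excluded from the statements about
$\tau$.

The one reduction in Theorem~\ref{thm:main} that depends on the characteristic
is the passage from power sums to $Z$.  For generic programs, the method of
Sch\"onhage~\cite{Sch93} and Pan~\cite{Pan00} extends it to much smaller
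primes.  We include the argument in the form needed here.

\begin{theorem}\label{thm:charp}
If $\chr\K=p>0$, then
\[
  \Sy_\emptyset(m)
  =O\Bigl(\E_\emptyset(m)+\M(m)+\frac{\M(m)\log m}{p}\Bigr).
\]
In particular, \eqref{eq:mainE} holds for $U=\emptyset$ whenever
$p\ge\log_2m$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $p\le m$.  Put $d=\lfloor m/p\rfloor$
and $N=p(2d+1)\le3m$.  Evaluating $X^{m-1}$ and multiplying by the nodes gives
all $a_i^m$.  Three transposed evaluations, with inputs $(a_i^{1+jm})_i$ for
$j=0,1,2$, then give $\pi_1,\ldots,\pi_{3m}$.  So we know
$A'/A=-\sum_{k\ge1}\pi_kx^{k-1}$ modulo $x^{N}$.  In this proof a prime denotes
$\partial/\partial x$.

We first compute a series $Q$ with $Q(0)=1$ such that
\begin{equation}\label{eq:uptoG}
  A\equiv Q(x)\,G(x^p)\pmod{x^N}
\end{equation}
for some unknown series $G$ with $G(0)=1$.  Modulo $x$, take $Q=1$.  Suppose
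that $A=Q\,G(x^p)(1+\rho)$ with $x^n\mid\rho$, and let $n'=\min(2n,N)$.  The
series $G(x^p)$ has derivative zero, so
\[
  \frac{A'}A-\frac{Q'}Q=\frac{\rho'}{1+\rho}\equiv\rho'\pmod{x^{n'-1}}.
\]
Write $\rho=\rho_0(x^p)+\rho_1$, where $\rho_1$ contains the terms whose
exponent is prime to $p$.  Termwise integration of the left side determines
$\rho_1$ modulo $x^{n'}$.  Since
$1+\rho\equiv(1+\rho_1)(1+\rho_0(x^p))\pmod{x^{n'}}$, replacing $Q$ by
$Q(1+\rho_1)$ raises the precision from $n$ to $n'$.  These steps together
cost $O(\M(m))$.

For any series $f$, write $f=\sum_{0\le j<p}x^jf^{[j]}(x^p)$.
Congruence~\eqref{eq:uptoG} says that
$A^{[j]}\equiv Q^{[j]}G\pmod{y^{2d+1}}$ for each $j$.  We therefore know
\[
  A^{[1]}/A^{[0]}\equiv Q^{[1]}/Q^{[0]}\pmod{y^{2d+1}}.
\]
Here $A^{[0]}(0)=1$, $\deg A^{[0]}=d$ and $\deg A^{[1]}\le d$.  Apart from that
constant term, the coefficients of these two polynomials are, up to sign,
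distinct elementary symmetric functions, so they are algebraically independent.
Their resultant specializes to $\pm1$ at $A^{[0]}=1+y^d$, $A^{[1]}=1$.  Hence
the two polynomials are coprime over $\K(a)$.

A reduced fraction with numerator and denominator of degree at most $d$, the
latter with constant term $1$, is recovered from the first $2d+1$ terms of its
expansion in $O(\M(d)\log(2d))$ field operations by the fast Euclidean
algorithm~\cite{BGY80,GG13}.  Run this algorithm over $\K(a)$ and record its
arithmetic operations.  The result is a generic program for $A^{[0]}$.  Its
size is $O(\M(m)\log m/p)$, because $\M(d)\le\M(m)/p$.

Finally, $G\equiv A^{[0]}/Q^{[0]}\pmod{y^{2d+1}}$, and one product
in~\eqref{eq:uptoG} gives $A$, since $N>m$.  The last assertion of the theorem
follows from~\eqref{eq:main}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:charp} apply to finite fields of any size,
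since their reductions use no auxiliary nodes.  They do rely on the convention
of Section~\ref{sec:model}.  A program that is correct only on the finite set
$\Conf_m(\mathbb F_q)$ need not have the correct derivatives, and we assert
nothing about such programs.

\section{Consequences and remaining questions}

Table~\ref{tab:summary} compares the results with those of~\cite{Zeng26}.  Over
every infinite field, all-input programs of size $O(m\log m)$ exist for the
canonical pair exactly when they exist for interpolation, or for expanding a
product of $m$ linear factors.  Such programs would be optimal, and they would
also multiply polynomials in $O(m\log m)$ operations.

Three questions are not answered here.  The first is whether these programs
exist.  The second is whether evaluation is as hard as the other four problems
in a fixed positive characteristic.  The third is whether the common
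complexity depends on $U$: we compare different problems on the same domain,
and we do not turn a generic program into an all-input one.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.27\textwidth}
                   >{\raggedright\arraybackslash}p{0.25\textwidth}
                   >{\raggedright\arraybackslash}p{0.40\textwidth}@{}}
\toprule
Statement & In~\cite{Zeng26} & Here\\
\midrule
Pair equivalent to interpolation
  & Generic, characteristic $0$
  & Every domain, every characteristic\\
Evaluation reduces to the pair
  & Generic, characteristic $0$
  & Every domain, every characteristic\\
Pair reduces to evaluation
  & Generic, characteristic $0$
  & Every domain in characteristic $0$ or $p>m$; generic for $p\ge\log_2m$\\
Transfer of an $O(m\log m)$ bound along these reductions
  & Assumes $\M(m)=O(m\log m)$
  & No assumption on $\M$, over infinite fields\\
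Outputs needed for hardness
  & Both $s$ and $t$
  & Only $t$; only $\tau$ on $3m$ nodes for all-input programs over ordered
    fields\\
Nonscalar bound $\Omega(m\log m)$
  & The pair, characteristic $0$
  & $t$ in every characteristic; $\tau$ in characteristic $\ne2$\\
\bottomrule
\end{tabular}
\caption{Straight-line results.  Reductions allow a constant factor and an
additive $O(\M(m))$.}
\label{tab:summary}
\end{table}

\section*{Verification and disclosure}

This paper was written by a language model.  No step relies on machine
computation, and none was performed.

\end{document}
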